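# On the Online Cost of Local Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Local search is the usual way to optimize over a hypothesis class too large to enumerate, and it often comes with an approximation guarantee. We determine what it costs to keep that guarantee online, against an adversary. Suppose that on averages of the utilities, local search in a graph of degree $D$ converges geometrically and comes within $\epsilon$ of its guarantee in $L$ steps. We give a randomized beam search that reaches average regret $\epsilon$ at cost $\mathrm{poly}(D/\epsilon)\exp(O(\sqrt{L\log D}))$, where earlier general methods are exponential in $L\log D$. Against an oblivious adversary it needs only bandit feedback. We then prove that this exponent is optimal up to a constant factor, in all parameters at once. In particular, there is no polynomial reduction from online learning to local search, even on the hypercube and even when local search finds the exact optimum. Under the nonuniform exponential time hypothesis, the square root is also optimal for utilities given as explicit circuits.

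## 1 Introduction

Offline local search is attractive because it asks for so little. One needs a list of neighbors for each hypothesis and a way to evaluate them. For many problems every approximate local optimum is provably close to the global one, and the search obtains this guarantee without using any of the structure behind the proof. An online learner with the same property would be very useful. Given only the neighborhoods, it would do as well on an adversarial sequence as local search is guaranteed to do in hindsight.

Bowling and Zinkevich (2012) proposed local regret as an online counterpart of local search. Their local swap regret does inherit the offline guarantee, but their bound for it is exponential. Their local external regret can often be minimized much faster, but it is a weaker notion. This leaves a basic question: how expensive is it, for any algorithm, to carry the guarantee of local search online?

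In this work we answer that question. If the offline search takes $L$ steps with $D$ choices at each, then its trajectory is described by $L\log D$ bits. We show that the online cost is exponential in the *square root* of this number. The algorithm and the lower bound rest on the same exchange: dividing the trajectory into $k$ stages reduces the work per stage to $D^{L/k}$ and raises the number of rounds to $2^k$.

## 2 Background

Let $G=(V,E)$ be a directed graph on the actions, possibly infinite, with out-degree at most $D$ and a designated vertex $\mathrm{root}$. Let $N(a)$ consist of $a$ and its out-neighbors. In each round $t=1,\dots,T$ the learner chooses $a^t\in V$ before seeing the utility function $u^t$.

**Requirement 1.** For all $t$ and $a$, $u^t(a)\in[0,1]$.

An *oblivious* adversary fixes the utilities in advance. An *adaptive* adversary may choose $u^t$ using $a^1,\dots,a^{t-1}$. The learner finds out about the utilities by privately reading values. After round $t$ it may read:

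- any $u^s(a)$ with $s\le t$, under *full information*;
- $u^t(a)$ for $a\in N(a^t)$, under *local feedback*;
- only $u^t(a^t)$, under *bandit feedback*.

The *cost* of a learner is $T$ plus the worst-case number of values it reads.

### 2.1 Local Regret

Bowling and Zinkevich (2012) define local swap regret as
$$R^T_{\mathrm{localswap}}=\sum_{a\in V}\ \max_{a'\in N(a)}\ \sum_{t:\,a^t=a}\big(u^t(a')-u^t(a)\big).$$
For any depth $\ell$, their algorithm uses local feedback and bounds the expected average of this regret by $1/(\ell+1)+\sqrt{D|E_\ell|/T}$. Here $E_\ell$ is the set of edges leaving vertices within $\ell$ steps of the root. They also show that local external regret can be minimized at polynomial cost on structured graphs such as the hypercube.

### 2.2 From Offline to Online

Efficient reductions to offline optimization are known for linear utilities, with an exact oracle (Kalai and Vempala, 2005) or an approximate one (Kakade et al., 2009). They are also known for greedy algorithms that satisfy an approachability condition (Niazadeh et al., 2021). With an optimization oracle and no further structure, Hazan and Koren (2016) show that the cost is $\tilde\Theta(\sqrt{|V|})$. Other separations between offline and online learning appear in Blum (1994) and Pedramfar et al. (2026).

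The closest work on local search is that of Benadè et al. (2026). They give a polynomial reduction when the utilities are drawn i.i.d. Our assumption on the neighborhoods includes theirs, but our sequences are adversarial.

We borrow several ideas. Combining a random sample of actions with the recent leaders is the basis of Hazan and Koren's algorithm, and similar sampling arguments appear in Aldous (1983) and Clarkson (1995). What is new here is a form of this step that can be iterated, keeping the pool of actions the same size while only doubling the number of switches. Our weights follow standard methods for sleeping experts (Blum and Mansour, 2007; Cesa-Bianchi et al., 2007). Our lower bound discloses secrets in a fixed order, as does that of Blum (1994). It arranges time along a tree, as do the swap regret lower bounds of Dagan et al. (2024) and Peng and Rubinstein (2024).

## 3 Searchable Utilities

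We first say what it means for local search to work offline.

**Definition 1.** Let $\kappa\ge2$, $\alpha>0$ and $\gamma\ge0$. A function $u:V\to[0,1]$ is *$(\kappa,\alpha,\gamma)$-searchable* if for all $a,b\in V$,
$$\max_{a'\in N(a)}u(a')-u(a)\ \ge\ \frac{\alpha u(b)-\gamma-u(a)}{\kappa}.\tag{1}$$

In words, the best move closes a $1/\kappa$ fraction of the gap to the target $\alpha\sup u-\gamma$. Letting $u(a)$ approach $\sup u$ in (1) shows that this target is at most $1$. Local search therefore comes within $\epsilon$ of it after $\lceil L\rceil$ steps, where
$$L=\kappa\ln(1/\epsilon).$$

The usual form of a local search guarantee implies (1). Suppose every action that no move improves by more than $1/\kappa$ has value at least $\alpha\sup u-\gamma$. At such an action the right side of (1) is nonpositive. At any other action the left side exceeds $1/\kappa$ and the right side does not.

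**Requirement 2.** For every interval $I$ of rounds, the average of $u^t$ over $t\in I$ is $(\kappa,\alpha,\gamma)$-searchable.

This holds whenever the utilities come from a convex class on which local search works. We measure the learner against the offline target:
$$R^T=\sup_{b\in V}\sum_{t=1}^T\big(\alpha u^t(b)-\gamma-u^t(a^t)\big).$$
For $\alpha=1$ and $\gamma=0$ this is ordinary external regret.

**Example 1 (Online Max-3SAT).** The actions are assignments to $n\ge 8$ variables, and a move flips one variable. Let $u$ indicate whether a clause on three distinct variables is satisfied. The changes in $u$ over all $n$ flips sum to at least $3-4u(a)$. This inequality is linear in $u$, so every average of clauses is $(n/4,3/4,0)$-searchable.

**Example 2 (Online Submodular Maximization).** The actions are the bases of a matroid of rank $n\ge4$, and a move exchanges one element. For monotone submodular $u$ and bases $a,b$, the exchange argument of Fisher et al. (1978) gives at most $n$ moves whose changes sum to at least $u(b)-2u(a)$. These utilities are $(n/2,1/2,0)$-searchable.

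**Example 3 (Online Cost Minimization).** Let $u=1-c$ for a cost $c$ with values in $[0,1]$. Benadè et al. (2026) assume that any action costing more than $g$ times the optimum has a neighbor that is cheaper by a factor $1-1/\kappa$. They verify this for problems in scheduling, matroids and $k$-median clustering. It makes $u$ a $(\kappa,g,g-1)$-searchable function.

Local swap regret is tied to these guarantees in a simple way.

**Theorem 1.** *If every convex combination of $u^1,\dots,u^T$ is $(\kappa,\alpha,\gamma)$-searchable, then $R^T\le\kappa R^T_{\mathrm{localswap}}$.*

*Proof.* For each action $a$ that was played, apply (1) at $a$ to the average of $\{u^t:a^t=a\}$. Multiply by the number of such rounds and sum over $a$. ∎

Bowling and Zinkevich's algorithm thus reaches average regret $\epsilon$ at cost $D^{O(\kappa/\epsilon)}$. Treating every vertex within $O(L)$ steps of the root as an expert costs $D^{O(L)}$. We know of no earlier general bound that is subexponential in $L$.

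Fix a type of feedback and a type of adversary. Let $W$ be the least number with the following property. On every graph of out-degree at most $D$, some learner of cost at most $W$, with a horizon $T$ of its choice, has $\mathbb E[R^T]\le\epsilon T$ against every adversary whose sequences meet Requirements 1 and 2. The learner knows $G$ and $\kappa$, and nothing else about the utilities. Our main result determines $W$ up to a constant power.

**Theorem 2.** *Let $\kappa\ge2$, $D\ge2$, $0<\epsilon\le1/4$ and $L=\kappa\ln(1/\epsilon)$.*

*(a) With full information against either type of adversary, and with local or bandit feedback against an oblivious adversary,*
$$\ln W=\Theta\Big(\sqrt{L\ln D}+\ln(D/\epsilon)\Big).$$

*(b) With local or bandit feedback against an adaptive adversary, $\ln W=\Theta(L\ln D)$.*

*The implied constants are absolute. The lower bounds hold even when every convex combination of the utilities is $(\kappa,1,0)$-searchable.*

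## 4 An Algorithm for Online Local Search

We divide the offline search into $k$ layers of $m$ steps each. Layer $j$ keeps a set of *candidates* $C_j$ and a smaller set $B_j\subseteq C_j$, its *beam*. Both sets only grow over time.

For an interval $I$ write $u^I=\sum_{t\in I}u^t$. Let $\mathrm{Top}_j[s,e]$ be the $r$ vertices of $C_j^s$ with the largest values of $u^{[s,e]}$. Ties are broken by order of arrival in $C_j$. If $|C_j^s|<r$, we take all of $C_j^s$.

**Definition 2.** *$(k,m,r,\eta)$-beam tracking* is the following algorithm. Put $B_0^t=\{\mathrm{root}\}$ for all $t$, and $B_j^0=\emptyset$ for $j\ge1$. In round $t$:

1. For $j=1,\dots,k$ in order, let $C_j^t$ be the set of vertices reachable from $B_{j-1}^t$ in at most $m$ steps. Let $X_j^t$ consist of $r$ independent uniform samples from $C_j^t$, and set
$$B_j^t=B_j^{t-1}\cup X_j^t\cup\bigcup_{s<t}\mathrm{Top}_j[s,t-1].$$
2. For each $w\in B_k^t$, create a pair $(t,w)$ of weight $1$.
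3. Let $\pi^t(w)$ be proportional to the total weight of the pairs $(s,w)$, and play $a^t\sim\pi^t$.
4. Read $u^t$ on every $C_j^t$. Multiply the weight of each pair $(s,w)$ by $1+\eta\big(u^t(w)-\langle\pi^t,u^t\rangle\big)$.

The algorithm does not use $\alpha$ or $\gamma$, and it accesses the graph only through lists of neighbors.

**Theorem 3.** *Let $k,m\ge1$, $T\ge2$, $0<\eta\le1/2$, $M=(D+1)^m$ and $r=\lceil MT^2\ln(kT^3)\rceil$. Then $(k,m,r,\eta)$-beam tracking reads at most $kMrT^3$ values. On every fixed sequence meeting Requirements 1 and 2,*
$$\frac1T\,\mathbb E[R^T]\ \le\ e^{-km/\kappa}+\eta+\frac{2^k}{T}\Big(1+\frac{\ln(rT^3)}{\eta}\Big).\tag{2}$$

Appendix A gives the proof, whose idea is as follows. Suppose a vertex of beam $j-1$ is available at the start of an interval. Taking $m$ steps of local search from it, in hindsight, gives a candidate $w$ that closes part of the gap on that interval. The learner cannot know which candidate this is. But while $w$ ranks outside the top $r$, some randomly sampled candidate has done at least as well as $w$. As soon as $w$ reaches the top $r$, it joins the beam. So two members of beam $j$, used one after the other, match $w$ up to one round.

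Each layer therefore makes $m$ steps of progress and doubles the number of switches. The first term of (2) is the offline error after $km$ steps. The remaining terms pay for tracking a sequence of $2^k$ vertices.

**Corollary 4.** *In each setting of Theorem 2(a), expected average regret $\epsilon$ is attainable at cost $(D/\epsilon)^{O(1)}\exp(O(\sqrt{L\ln D}))$. The same bound holds for the number of arithmetic and neighbor operations.*

This is also proved in Appendix A.

## 5 The Limits of Online Local Search

For the lower bounds we need utilities on which local search always succeeds, but which reveal nothing useful about the next round. We first give a general way to build them. Throughout this section, $\kappa$, $\epsilon$ and $L$ are as in Theorem 2, $\alpha=1$ and $\gamma=0$.

### 5.1 Ladders

Fix an alphabet $\Sigma$ of size $q\ge2$ and a length $\lambda$. The *register graph* has vertices $(y,w,p)$. Here $y\in\Sigma^\lambda$ is the *held name*, $w$ is a string over $\Sigma$ of length at most $\lambda$, and $p\in\mathbb Z_4$ is a phase. The moves are these:

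- If $p$ is even, delete the last symbol of $w$. If $w$ is already empty, increase $p$ instead.
- If $p$ is odd and $|w|<\lambda$, append any symbol to $w$.
- If $p$ is odd and $|w|=\lambda$, move to $(w,y,p+1)$.

The out-degree is $q$. A walk repeatedly erases $w$, writes a new name, and adopts it.

For $q\ge3$ we also use the *Hamming graph* on strings of $2\lambda+1$ cells over $q+1$ letters, where a move changes one cell. It contains the register graph, as follows. One cell stores $p$. Two blocks of $\lambda$ cells store $y$ and $w$, with the extra letter as padding. The name $y$ occupies the first block if $p\in\{0,1\}$ and the second block otherwise. Each move above then changes one cell.

**Definition 3.** A *ladder of height $H$* consists of a set $Y\subseteq\Sigma^\lambda$ of valid names, a name $y_0\in Y$, a nonempty set of successors $S(y)\subseteq Y$ for each $y\in Y$, and functions $h^1,\dots,h^T:Y\to\{0,\dots,H\}$. For every $y\in Y$ we require:

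(i) for all $z,z'\in S(y)$, either $h^t(z)\le h^t(z')$ for all $t$, or $h^t(z')\le h^t(z)$ for all $t$;

(ii) for all $t$, $\min_{z\in S(y)}h^t(z)\le(h^t(y)-1)^+$, where $x^+=\max(x,0)$.

The learner *scores* in round $t$ if $a^t$ holds a valid name $y$ with $h^t(y)=0$.

**Lemma 5.** *Suppose $(2\lambda+2)(H+3)\le L/3$. Then a ladder of height $H$ defines utilities $u^1,\dots,u^T$, on the register graph or the Hamming graph, all of whose convex combinations are $(\kappa,1,0)$-searchable. Every play has $R^T\ge0$, and a play that never scores has $R^T\ge2\epsilon T$.*

The construction is in Appendix B. By the lemma, a learner with $\mathbb E[R^T]\le\epsilon T$ must score at some point with probability at least $1/2$.

### 5.2 Trading Rounds for Work

**Theorem 6.** *Let $k,m\ge1$ satisfy $2^k\le q^m$ and $210km\le L$. Let $G$ be the register graph or the Hamming graph with $\lambda=6m$. Suppose a full-information learner has $\mathbb E[R^T]\le\epsilon T$ on every fixed sequence whose convex combinations are all $(\kappa,1,0)$-searchable. Then either $T\ge2^k$ or its cost is at least $q^m/6$.*

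The proof is in Appendix C. Its ladder is a binary counter with a secret key for each value, and scoring in round $t$ requires a key numbered at least $t$. Local search on $u^t$ can recover key $t$ by spelling out one key for each binary digit of $t$, which takes $O(km)$ steps. The moves that spell out later keys are exactly as good under $u^t$ as the moves that misspell them. So one choice of move at each vertex serves all rounds at once, while the later keys stay hidden.

If $L\ge210\log_2q$, we may take $m=\lfloor\sqrt{L/(210\log_2q)}\rfloor$ and $k=\lfloor m\log_2q\rfloor$. Both alternatives of Theorem 6 then give
$$\text{cost}\ \ge\ 2^k/6\ \ge\ 2^{\sqrt{L\log_2q}/58}/6.\tag{3}$$

The same phenomenon occurs on the most familiar locality graph.

**Corollary 7.** *On the hypercube $\{0,1\}^n$ with single flips, full information and $\epsilon=1/4$, the optimal cost is $\exp(\Theta(\sqrt{n\ln n}))$ for $\kappa=n$, and $\exp(\Theta(n))$ for $\kappa=n^2$.*

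*Proof.* The upper bounds follow from Corollary 4 and from exponential weights over all vertices.

For the lower bounds, let $q=2^i-1\ge3$. Represent each cell of the Hamming graph by $q$ bits, indexed by the nonzero vectors of $\mathbb F_2^i$. The value of the cell is the sum of the indices of its ones, so a single flip can change it to any other value. If $q(12m+1)\le n$, this decoding maps the hypercube onto the Hamming graph, ignoring unused bits. Composing with the decoding preserves searchability. A learner on the hypercube therefore gives a learner on the Hamming graph with the same cost and regret.

For $\kappa=n$, take $q=\Theta(n^{1/3})$ in (3). Then $m=O(\sqrt n)$, so the encoding fits for large $n$. For $\kappa=n^2$, take $q=3$ and $k=m=\lfloor n/40\rfloor$ in Theorem 6. ∎

### 5.3 Adaptive Adversaries

Beam tracking depends on samples that the adversary cannot anticipate. Under local feedback, an adaptive adversary sees everywhere the learner has looked, and the square root is lost.

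**Theorem 8.** *Let $m=\lfloor L/72\rfloor\ge1$, and let $G$ be the register graph with $q=D$ and $\lambda=2m$. If $T\le D^m/(2D+2)$, then every learner with local feedback has $\mathbb E[R^T]>\epsilon T$ against some adaptive adversary whose convex combinations are all $(\kappa,1,0)$-searchable.*

*Proof.* Fix one index $i_0\in\Sigma^m$ and a key $x_{i_0}\in\Sigma^m$. Give every other index $i\in\Sigma^m$ an independent uniform key $x_i\in\Sigma^m$. Let $Y=\{(i,x_i):i\in\Sigma^m\}$, $y_0=(i_0,x_{i_0})$ and $S(y)=Y$.

An index is *touched* in round $t$ if it is a prefix of $y$ or of $w$ for some $(y,w,p)\in N(a^t)$. The index $i_0$ is touched from the start. Put $h^t(i,x_i)=1$ if $i$ was touched before round $t$, and $0$ otherwise.

The touched sets increase with $t$, which gives (i). At most $2D+2$ indices are touched per round, so an untouched index remains before every round. This gives (ii). We thus have a ladder of height $1$, and $4(4m+2)\le L/3$.

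By the construction in Appendix B, $u^t$ depends only on the keys and the earlier actions. The values read before round $t$ depend only on those actions and the keys of touched indices. Given the learner's view, the remaining keys are still uniform, so it scores in round $t$ with probability at most $D^{-m}$. It ever scores with probability at most $TD^{-m}<1/2$. Now apply Lemma 5 and average over the keys. ∎

*Proof of Theorem 2.* First consider the complete graph on $D+1$ vertices, with every $u^t$ equal to the indicator of one uniformly random vertex. The first round contributes expected regret at least $2/3$, so $W\ge2/(3\epsilon)$. The learner ever plays the hidden vertex with probability at most $W/(D+1)$, so $W\ge3(D+1)/4$. Together these give
$$\ln W\ge\tfrac13\ln(D/\epsilon).\tag{4}$$

For (a), the upper bound is Corollary 4. If $L\ge210\log_2D$, the lower bound follows from (3) with $q=D$ and from (4). Otherwise $\sqrt{L\ln D}=O(\ln D)$, and (4) suffices.

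For (b), the lower bound follows in the same way from Theorem 8 and (4). For the upper bound, local search on $u^{[1,T]}$ shows that some vertex within $\lceil2L\rceil$ steps of the root comes within $\epsilon^2T$ of the target. On $A$ actions with bandit feedback, Exp3.P has expected regret $O(\sqrt{AT\ln(AT)})$ against an adaptive adversary (Auer et al., 2002; Cesa-Bianchi and Lugosi, 2006). Running it on these $A\le(D+1)^{\lceil2L\rceil}$ vertices costs $(A/\epsilon)^{O(1)}=D^{O(L)}$. ∎

### 5.4 Explicit Utilities

So far the learner could only read values. The difficulty remains when it receives a complete description of each utility, under a worst-case complexity assumption.

**Theorem 9.** *There is a polynomial $f$ with the following property. Let $\kappa=48m^2$, and let $G$ be the register graph with $q=2$ and $\lambda=m^2$. Suppose a randomized learner receives, after each round, a circuit of size at most $f(m)$ for $u^t$. Suppose it runs in total time $Q$ and has $\mathbb E[R^T]\le T/4$ on every such fixed sequence whose convex combinations are all $(\kappa,1,0)$-searchable. Then 3SAT on $m$ variables has circuits of size $\mathrm{poly}(Q,m)$.*

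The proof is in Appendix D. Time polynomial in $\kappa$ would thus imply $\mathrm{NP}\subseteq\mathrm P/\mathrm{poly}$. Time $2^{o(\sqrt\kappa)}$ would give 3SAT circuits of size $2^{o(m)}$, contradicting the nonuniform exponential time hypothesis. Beam tracking takes time $2^{O(\sqrt\kappa)}$ on the same inputs.

## 6 Conclusion

We determined the cost of carrying a local search guarantee into adversarial online learning, up to a constant factor in the exponent. The cost is far below that of exhaustive search, and it is not polynomial.

This also marks a limit for local regret concepts. By Corollary 7, no notion of regret that can be minimized at polynomial cost on the hypercube can inherit the offline guarantee as local swap regret does in Theorem 1. The hypercube has one of the small admissible colorings of Bowling and Zinkevich (2012), so structure of that kind in the graph is not enough.

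Our lower bounds concern general reductions, and the hard utilities are built for the purpose. Particular classes can be much easier. Which conditions on the utilities allow a polynomial reduction? Is there a natural optimization problem on which the square root is the true exponent?

## Appendix A. Proof for Beam Tracking

For an interval $I$, define its target
$$\mathrm{val}(I)=\sup_b\ \alpha u^I(b)-\gamma|I|.$$
As noted after Definition 1, $\mathrm{val}(I)\le|I|$. If intervals partition $[1,T]$, their targets sum to at least $\mathrm{val}([1,T])$.

Put $\rho=(1-1/\kappa)^m$. Start at any $a$ and take the best move for $u^I$ a total of $m$ times. By Requirement 2, this reaches a vertex $w$ with
$$u^I(w)\ \ge\ \rho\,u^I(a)+(1-\rho)\,\mathrm{val}(I).\tag{5}$$

Each beam gains at most $rt$ vertices in round $t$. Hence, in every layer and every round,
$$|B_j^t|\le rT^2,\qquad|C_j^t|\le MrT^2.\tag{6}$$
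This proves the bound on the number of values read.

**Lemma 10.** *With probability at least $1-1/T$, the sample $X_j^s$ meets $\mathrm{Top}_j[s,e]$ for all $1\le j\le k$ and all $s\le e\le T$.*

*Proof.* Condition on all draws made before $X_j^s$. These determine $C_j^s$. Since the utilities are fixed, they also determine $\mathrm{Top}_j[s,e]$. By (6), this set is at least a $1/(MT^2)$ fraction of $C_j^s$. All $r$ samples miss it with probability at most $e^{-r/(MT^2)}\le1/(kT^3)$. There are at most $kT^2$ triples $(j,s,e)$. ∎

A *schedule for layer $j$* is a partition of $[1,T]$ into intervals, in which each interval $[s,e]$ is labeled by a vertex of $B_j^s$. Its utility is the sum of $u^I(a)$ over its intervals $I$ with labels $a$.

**Lemma 11.** *On the event of Lemma 10, each layer $j\in\{0,\dots,k\}$ has a schedule with at most $2^j$ intervals whose utility $U_j$ satisfies*
$$\mathrm{val}([1,T])-U_j\ \le\ \rho^jT+2^j-1.$$

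*Proof.* For $j=0$, label the whole of $[1,T]$ by the root.

For $j\ge1$, take an interval $I=[s,e]$ with label $a$ in the schedule for layer $j-1$. Let $w$ be given by (5). Since $a\in B_{j-1}^s$, we have $w\in C_j^s$. Let $\tau$ be the first round of $I$ with $w\in\mathrm{Top}_j[s,\tau]$, or $\tau=e$ if there is none.

If $\tau>s$, choose $x\in X_j^s\cap\mathrm{Top}_j[s,\tau-1]$. The vertex $w$ is not in this top set, so
$$u^{[s,\tau-1]}(x)\ge u^{[s,\tau-1]}(w).$$
If $\tau=s$, choose any $x\in X_j^s$. In both cases $x\in B_j^s$ and $u^{[s,\tau]}(x)\ge u^{[s,\tau]}(w)-1$.

Label $[s,\tau]$ by $x$. If $\tau<e$, label $[\tau+1,e]$ by $w$. This is allowed because in that case $w\in\mathrm{Top}_j[s,\tau]\subseteq B_j^{\tau+1}$. The new labels earn at least $u^I(w)-1$ on $I$.

Doing this for all of the at most $2^{j-1}$ intervals and summing (5) gives
$$U_j\ \ge\ \rho\,U_{j-1}+(1-\rho)\,\mathrm{val}([1,T])-2^{j-1}.$$
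The claim follows by induction. ∎

**Lemma 12.** *For every interval $I=[s,e]$ and every $w\in B_k^s$,*
$$\sum_{t\in I}\big(u^t(w)-\langle\pi^t,u^t\rangle\big)\ \le\ \eta|I|+\frac{\ln(rT^3)}{\eta}.$$

*Proof.* By the definition of $\pi^t$, step 4 leaves the total weight unchanged, and all weights stay positive. So no weight exceeds the number of pairs ever created, which is at most $rT^3$. Take the logarithm of the weight of $(s,w)$ after round $e$, and use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. ∎

*Proof of Theorem 3.* On the event of Lemma 10, sum Lemma 12 over the intervals of the schedule for layer $k$. This gives
$$\mathrm{val}([1,T])-\sum_t\langle\pi^t,u^t\rangle\ \le\ \rho^kT+2^k-1+\eta T+\frac{2^k\ln(rT^3)}{\eta}.$$
Off that event the left side is at most $T$, which adds at most $1$ in expectation. The expectation of the left side is $\mathbb E[R^T]$, and $\rho^k\le e^{-km/\kappa}$. ∎

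*Proof of Corollary 4.* Take $k=\lceil\sqrt{L\ln D}\rceil$, $m=\lceil2L/k\rceil$ and $\eta=\epsilon/4$. Then
$$e^{-km/\kappa}\le\epsilon^2\le\epsilon/4,\qquad\ln M=O\big(\sqrt{L\ln D}+\ln D\big).$$
Since $\ln(rT^3)=O(\ln(kMT))$, some $T=O\big(2^k\epsilon^{-2}\ln(2^kM/\epsilon)\big)$ makes the last term of (2) at most $\epsilon/4-1/T$. The right side of (2) is then at most $3\epsilon/4-1/T$. The cost and the number of operations are polynomial in $2^kM/\epsilon$. This settles full information against an oblivious adversary.

*Adaptive adversary.* We use the standard device of fresh randomness (Cesa-Bianchi and Lugosi, 2006, Chapter 4). Let $\mu^t$ be the marginal distribution of the algorithm's action in round $t$, viewed as a function of $u^1,\dots,u^{t-1}$. Theorem 3 says that
$$\mathrm{val}([1,T])-\sum_t\langle\mu^t,u^t\rangle\le\epsilon T$$
for every sequence meeting the requirements. In each round, rerun the algorithm on the past utilities with new random draws and play its action. Given the history and $u^t$, this action has distribution $\mu^t$. Taking expectations of the inequality gives $\mathbb E[R^T]\le\epsilon T$. The cost grows by a factor of at most $T$.

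*Bandit feedback.* We group rounds into blocks and explore at random times within each block, as in Awerbuch and Kleinberg (2008). Put
$$\delta=\frac{\epsilon}{8k+12},\qquad A=MrT^2,\qquad\nu=\Big\lceil\frac{\ln(2kAT^2)}{2\delta^2}\Big\rceil.$$
Play $T$ blocks of $\lceil kA\nu/\delta\rceil$ rounds each. Treat the average utility $\bar u^t$ of block $t$ as the utility of one round of beam tracking. These averages meet both requirements.

Number the candidates of each layer in order of arrival. Before play, draw independently for each block a uniformly random family of disjoint sets $Z_{j,i}$, for $j\le k$ and $i\le A$, each containing $\nu$ rounds of that block. In block $t$, play the $i$th vertex of $C_j^t$, if it exists, during the rounds in $Z_{j,i}$. Layer $j$ uses the observed mean in place of $\bar u^t$ at that vertex, and the weights use the estimates of layer $k$. In all other rounds of the block, play the action drawn from $\pi^t$.

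The numbered sets $C_j^t$ are independent of the family drawn for block $t$. By Hoeffding's inequality for sampling without replacement (Hoeffding, 1963), each estimate errs by more than $\delta$ with probability at most $2e^{-2\nu\delta^2}$. There are at most $kAT$ estimates, so all are accurate except with probability at most $1/T$.

Lemma 10 still holds. In its proof, condition also on all the families. Every vertex of $C_j^s$ has its number before $X_j^s$ is drawn, so its future estimates are determined, and hence so is $\mathrm{Top}_j[s,e]$.

When the estimates are accurate, each layer in Lemma 11 loses at most a further $2\delta T$, and so does the sum of Lemma 12 over the schedule. Exploration takes at most a $\delta$ fraction of the rounds. The expected average regret therefore increases by at most $(2k+3)\delta+1/T=\epsilon/4+1/T$, and is at most $\epsilon$. The number of rounds is polynomial in $2^kM/\epsilon$. A learner with local feedback can run the same algorithm. ∎

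## Appendix B. Proof for Ladders

Put $\Lambda=2\lambda+2$ and $K=\Lambda(H+3)$. For a vertex $v=(y,w,p)$ of the register graph, let $\mathrm{cl}(v)\in\{1,\dots,\Lambda\}$ be the number of moves until a new name is adopted:
$$\mathrm{cl}(v)=\begin{cases}|w|+\lambda+2&p\text{ even},\\ \lambda-|w|+1&p\text{ odd}.\end{cases}$$

Suppose $y\in Y$. If $p$ is even, let $S(v)=S(y)$. If $p$ is odd, let $S(v)$ be the members of $S(y)$ that begin with $w$. Call $v$ *legal* if $y\in Y$ and $S(v)\ne\emptyset$, and in that case put
$$g^t(v)=\min_{z\in S(v)}h^t(z).$$
All other vertices of $G$ are *illegal*.

The *home* vertices are those of the form $(y_0,w,p)$ with $p$ even. They are legal. Let $d(v)$ be the distance in $G$ from $v$ to a home vertex. It depends on the ladder only through $y_0$. In the register graph, a vertex that is not home has $d(v)=\mathrm{cl}(v)$ if $p$ is even or $w$ is a prefix of $y_0$, and $d(v)=\mathrm{cl}(v)+\Lambda$ otherwise. In the Hamming graph, $d(v)\le2\lambda+1$. In both graphs $d(v)\le2\Lambda$.

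Define
$$\ell^t(v)=\begin{cases}0&v\text{ legal and }h^t(y)=g^t(v)=0,\\ \mathrm{cl}(v)+\Lambda g^t(v)&v\text{ any other legal vertex},\\ \Lambda(H+1)+d(v)&v\text{ illegal}.\end{cases}$$
Then $0\le\ell^t(v)\le K$. The utilities are
$$u^t(v)=\begin{cases}1&\ell^t(v)=0,\\ 1-(1-1/\kappa)^{K-\ell^t(v)}&\text{otherwise}.\end{cases}$$

*Proof of Lemma 5.* We choose an out-neighbor $P(v)$ of each vertex $v$, the same for all $t$, such that
$$\ell^t(P(v))\le(\ell^t(v)-1)^+.\tag{7}$$

Suppose $v$ is illegal. Then $d(v)\ge1$, and we move one step toward home. If $P(v)$ is illegal, $\ell^t$ falls by one. If it is legal, then $\ell^t(P(v))\le\Lambda(H+1)\le\ell^t(v)-1$.

Suppose $v$ is legal and $\mathrm{cl}(v)>1$. By (i), some $z\in S(v)$ minimizes $h^t$ for all $t$ at once. If $p$ is even, take the only move of the register graph. If $p$ is odd, append the next symbol of $z$. In both cases $z\in S(P(v))\subseteq S(v)$. So $y$ and $g^t$ are unchanged while $\mathrm{cl}$ falls by one, which gives (7).

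Suppose $v$ is legal and $\mathrm{cl}(v)=1$. Then $S(v)=\{w\}$ and $g^t(v)=h^t(w)$. Take $P(v)=(w,y,p+1)$. This vertex is legal, and (ii) gives $g^t(P(v))\le(h^t(w)-1)^+$. If $h^t(w)=0$, then $\ell^t(P(v))=0$. Otherwise $\ell^t(P(v))\le\Lambda h^t(w)=\ell^t(v)-1$.

This proves (7), and hence
$$1-u^t(P(v))\le(1-1/\kappa)\big(1-u^t(v)\big).$$
The same inequality holds for every convex combination $u$ of the $u^t$. It says that $u(P(v))-u(v)\ge(1-u(v))/\kappa$, so $u$ is $(\kappa,1,0)$-searchable.

By (7), applying $P$ to any vertex $K$ times gives a vertex $b$ with $u^t(b)=1$ for all $t$. So $R^T=\sum_t(1-u^t(a^t))\ge0$. In a round without a score, $\ell^t(a^t)>0$. Using $(1-1/\kappa)^\kappa\ge1/4$ and $K\le L/3$,
$$1-u^t(a^t)\ \ge\ (1-1/\kappa)^K\ \ge\ \epsilon^{(\ln4)/3}\ \ge\ \sqrt\epsilon\ \ge\ 2\epsilon.\qquad∎$$

## Appendix C. Proof for the Binary Counter

We prove Theorem 6. Assume $T<2^k$. Fix $x_0\in\Sigma^m$, and draw independent uniform keys $x_1,\dots,x_{2^k-1}\in\Sigma^m$.

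**The ladder.** The valid names are the tuples
$$y=(s,\ x_s,\ j,\ c,\ x_c,\ x),$$
where $0\le s<2^k$, $0\le j<k$, $c\in[0,2^k)$ is a multiple of $2^{j+1}$, and $x\in\Sigma^m$ is arbitrary. Since $2^k\le q^m$, each field fits in $m$ symbols. The field $s$ records the last completed count. The field $c$ is a count under construction, and $x$ is a guess at the key needed to set its binary digit $j$. Put $y_0=(0,x_0,k-1,0,x_0,x_0)$, and define
$$\hat c=\begin{cases}c+2^j&x=x_{c+2^j},\\ c&\text{otherwise},\end{cases}\qquad\mathrm{reach}(y)=\hat c+2^j-1.$$
With $x'$ ranging over $\Sigma^m$, the successors of $y$ are
$$(s,x_s,j-1,\hat c,x_{\hat c},x')\quad\text{if }j>0,\qquad(\hat c,x_{\hat c},k-1,0,x_0,x')\quad\text{if }j=0.$$
The heights are
$$h^t(y)=\begin{cases}0&\mathrm{reach}(y)\ge t\text{ and }s\ge t,\\ j+1&\mathrm{reach}(y)\ge t\text{ and }s<t,\\ j+1+k&\mathrm{reach}(y)<t.\end{cases}$$

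The successors of a name agree in their first five fields. Among them, every $h^t$ is a nonincreasing function of the reach. This gives (i).

For (ii), let $z$ be the successor of $y$ whose guess is correct. If $j>0$, then $z$ has the same reach and the same $s$ as $y$, so the height stays zero or falls by one. If $j=0$, then $\mathrm{reach}(y)=\hat c$ and $\mathrm{reach}(z)=2^k-1\ge t$. When $\hat c\ge t$ we have $h^t(z)=0$. Otherwise $h^t(z)=k$ and $h^t(y)=k+1$.

So this is a ladder of height $2k$. Since $(12m+2)(2k+3)\le70km\le L/3$, Lemma 5 applies.

**What a value reveals.** A *test* asks whether a given string equals a given key $x_i$.

**Lemma 13.** *For any vertex $v$, the value $u^t(v)$ can be computed from $x_0,\dots,x_t$ and at most three tests.*

*Proof.* The function $d$ does not depend on the random keys. If $v$ holds a name $y$ of the right format, two tests check its fields $x_s$ and $x_c$ and so decide whether $y\in Y$. If it is valid, a third test determines $\hat c$, and then $x_{\hat c}$ is one of the fields of $y$. We now know $h^t(y)$, the set $S(v)$, and whether $v$ is legal.

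It remains to find $g^t(v)$ for a legal $v$. All successors of $y$ guess at the same key $x_i$, where $i=\hat c+2^{j-1}$ if $j>0$ and $i=2^{k-1}$ if $j=0$. If $i\le t$, this key is known and we can compute every height. If $i>t$, a wrong guess has reach $i-1\ge t$ and the correct guess has a larger reach. All successors then have the same height, which we can compute without $x_i$. ∎

**The bound.** Let the learner have cost $Q$. Simulate it, disclosing $x_t$ just after it plays $a^t$ and answering its reads by Lemma 13. Before disclosing $x_t$, make one further test: if the name held by $a^t$ has first field $s<2^k$, compare its second field with $x_s$. The simulation makes at most $3Q$ tests.

A score in round $t$ requires a valid name with $s\ge t$. It therefore produces a successful test on an undisclosed key. By Lemma 5, such a test occurs with probability at least $1/2$.

Now consider a second run with the same keys and coins. In it, every test on an undisclosed key is answered "no", and the run is cut off after $3Q$ tests. The two runs agree until the first test on an undisclosed key that should succeed. In the second run, each test is chosen using only the coins and the keys already disclosed. So each test on an undisclosed key names the correct string with probability $q^{-m}$. A union bound gives $1/2\le3Qq^{-m}$, that is, $Q\ge q^m/6$. ∎

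## Appendix D. Proof for Explicit Utilities

We prove Theorem 9. If $Q\ge2^m$, exhaustive search gives the required circuits. So assume $T\le Q<2^m$.

**The ladder.** Let $\phi_1,\dots,\phi_{2^m-1}$ be satisfiable 3CNF formulas on $m$ variables, and let $x_c$ be the lexicographically first solution of $\phi_c$. Every string $y=(y_1,\dots,y_m)\in(\{0,1\}^m)^m$ is a valid name. Put $S(y)=Y$, and let $y_0$ be the zero string.

Write $t$ in binary as $t_1\dots t_m$, with the most significant digit first. Let $c(t,j)$ be the number with digits $t_1\dots t_{j-1}10\dots0$. Round $t$ examines a name by scanning $j=1,\dots,m$:

- If $t_j=1$ and $y_j\ne x_{c(t,j)}$, stop and reject.
- If $t_j=0$ and $y_j$ satisfies $\phi_{c(t,j)}$, stop and accept.

If the scan finishes, accept. Put $h^t(y)=0$ if round $t$ accepts $y$, and $h^t(y)=1$ otherwise.

Suppose $t<t'$ and round $t'$ accepts $y$. Let $j$ be the first digit where $t$ and $t'$ differ, so that $t_j=0$, $t'_j=1$ and $c(t,j)=c(t',j)$. The two scans agree before $j$. Either both have already accepted, or $y_j=x_{c(t,j)}$ and round $t$ accepts at $j$. The accepted sets are therefore nested, which gives (i). Round $t$ accepts the name with $y_j=x_{c(t,j)}$ for all $j$, which gives (ii).

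This ladder has height $1$. With $\epsilon=1/4$ we have $4(2m^2+2)\le16m^2\le L/3$, so Lemma 5 applies.

**The circuits.** To compute $g^t$ we must decide whether a prefix $w$ extends to an accepted name. Fill each missing position of block $j$ with the corresponding bit of $x_{c(t,j)}$ if $t_j=1$, and with zero otherwise. If this completion is rejected, the rejection is caused by a bit of $w$ in a block that the scan reaches on every completion. So $w$ extends to an accepted name exactly when this one completion is accepted.

It follows that $\ell^t$ has a circuit of size polynomial in $m$. So does $u^t$, whose values are rationals of polynomial length. The circuit can be built in polynomial time from $t$, the formulas $\phi_{c(t,j)}$, and the solutions $x_{c(t,j)}$ with $t_j=1$. All of these solutions have index at most $t$.

**Extracting a solver.** Suppose round $t$ accepts $y$. Then some block $y_j$ satisfies $\phi_{c(t,j)}$ with $c(t,j)\ge t$. Indeed, if the scan stops and accepts at $j$, then $c(t,j)>t$. Otherwise take the last $j$ with $t_j=1$, for which $c(t,j)=t$.

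Let $\mu$ be any distribution on satisfiable formulas, and draw the $\phi_c$ independently from $\mu$. By Lemma 5 the learner scores with probability at least $1/2$. At most $mT$ indices occur as $c(t,j)$ with $t\le T$. So there is a fixed index $c$ such that, with probability at least $1/(2mT)$, an action played in some round $t\le c$ contains a block satisfying $\phi_c$.

Those actions depend only on the circuits of rounds before $c$, which can be built without $x_c$. By averaging, fix the learner's coins and the other relevant formulas, together with their solutions. Simulating the learner and checking the blocks of its actions then gives a circuit of size $\mathrm{poly}(Q,m)$. On input $\phi_c\sim\mu$, it finds a solution with probability at least $1/(2mT)$.

Apply this repeatedly, each time with $\mu$ uniform on the satisfiable formulas not yet solved. There are $2^{O(m^3)}$ sets of clauses on $m$ variables, so $O(m^4T)$ circuits together solve all the satisfiable ones. Running all of these circuits and verifying their outputs decides 3SAT with a circuit of size $\mathrm{poly}(Q,m)$. ∎
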